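# Faint Shading: Sharp Conditioning Exponents for Gaussian Kernel Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel observer reconstructs a field spanned by $M$ kernel atoms from $N$ point sensors. Without noise, $N$ can be as small as the cyclic index $\ell$ of the dynamics. We determine the price of this economy for Gaussian atoms of fixed width $\sigma$, with separated centers in fixed dimension $d$. We study the *margin*, the weakest sensor response to a unit eigenvector of the dynamics, and show that it is governed by the distance to the $\ell$-th nearest sensor. On a unit grid, when $\ell\le N=o(M)$ and $(\ell M/N)^{1/d}\gg\log M$, the best margin for the worst dynamics is $\exp(-(1+o(1))r_*^2/2\sigma^2)$, where $r_*\asymp(\ell M/N)^{1/d}$ is the optimal $\ell$-fold covering radius. For uniformly random sensors of fixed density $\delta<1$, and $(\log M)^d\ll\ell\ll M$, we also find the exact worst-case exponent. It contains an additional factor $1-\delta^{1/d}$, which comes from a Monge–Ampère inequality and symmetrization.

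## 1 Introduction

Kingravi, Maske and Chowdhary [1] model an evolving field by a kernel expansion whose weights follow a linear system. They relate the number of sensors needed for observability to the cyclic index $\ell$, rather than to the number $M$ of atoms. Their main hypothesis is that the kernel matrix is *$\ell$-shaded*, which requires any $\ell$ of its columns to be independent. They point out that Gaussian kernels at random locations meet this condition with a minimal number of sensors. A footnote warns that shaded Gaussian matrices will probably be badly conditioned.

This paper quantifies that warning and shows how far any choice of sensors can improve matters. Throughout, $d$ and $\sigma$ are fixed, and $\omega_d$ is the volume of the unit ball.

1. **Separated centers.** Let $r$ be the largest distance from a center to its $\ell$-th nearest sensor. There is one system of cyclic index $\ell$ on which every placement has margin at most $\sqrt{N\ell}\,e^{-(r-3\rho)_+^2/2\sigma^2}$, where $\rho$ is a radius within which each center has $2\ell$ centers (Theorem 1). Conversely, for every system of cyclic index at most $\ell$, a bounded random perturbation of the sensors gives margin at least $e^{-r^2/2\sigma^2-O((r+1)\log M)}$ with high probability (Theorem 2).

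2. **Few sensors on a grid.** These bounds match in the regime stated in the abstract (Corollary 1). Even for $\ell=1$, an inverse polynomial margin can require $\Omega(M/(\log M)^{d/2})$ sensors.

3. **Random sensors on a grid.** At fixed density $\delta\in(0,1)$, with $(\log M)^d\ll\ell\ll M$, the least singular value among all $\ell$-column submatrices is, with high probability,
$$\exp\Big(-(1+o(1))\,\frac{1-\delta^{1/d}}{2\sigma^2}\Big(\frac{\ell}{\delta\,\omega_d}\Big)^{2/d}\Big).$$
The same exponent is the worst case over all prescribed dynamics of cyclic index at most $\ell$ (Theorem 3).

### 1.1 Related Work

The guarantees in [1] concern rank. Pasqualetti, Zampieri and Bullo [2] prove that Gramians are exponentially small in $M/N$ when the eigenvectors are well conditioned and many eigenvalues lie well inside the unit disc. Our obstruction is spatial, and it persists for orthogonal dynamics.

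The closest results come from sampling in Gaussian shift-invariant spaces. Gröchenig, Romero and Stöckler [3] identify density one as the threshold for stable sampling on the line. Romero, Ulanovskii and Zlotnikov [4] study the plane. Their Proposition 4.2 also constructs, on the line, a rapidly decaying function that vanishes on a given subcritical set. Its envelope is the one-dimensional case of our extremal profile. These works do not determine stability constants for sparse vectors or eigenspaces below the critical density.

The least singular value over column subsets is the lower restricted isometry constant, which Demanet and Nguyen [5] estimate for Fourier super-resolution. Diab and Batenkov [6] treat smooth kernel matrices whose nodes collapse to one cluster. Here the centers stay separated and the sensors are scarce.

Two ideas in our proofs are borrowed. Proposition 2 is a sample compression argument in the sense of [7]. Counting dominant exponentials by a real Monge–Ampère measure is familiar from amoebas [8] and permanental point processes [9].

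## 2 Preliminaries on Quantitative Observability

Let $\mathcal C=\{c_1,\dots,c_M\}\subset\mathbb R^d$, $M\ge2$, have pairwise distances at least $1$. Put
$$k(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad f_w(x)=\sum_j w_jk(x,c_j)\quad(w\in\mathbb C^M).$$
Sensors $\mathcal X=(x_1,\dots,x_N)$ may lie anywhere in $\mathbb R^d$, and $K_{ij}=k(x_i,c_j)$. The system is
$$w_{\tau+1}=\widehat Aw_\tau,\qquad y_\tau=Kw_\tau+\zeta_\tau,$$
with $\widehat A\in\mathbb R^{M\times M}$. The cyclic index of $\widehat A$ equals the largest dimension of a complex eigenspace. We assume $\ell\le\min(M,N)$. The letter $B$ denotes positive constants depending only on $d$ and $\sigma$, and $|Z|$ is the volume of a set $Z\subset\mathbb R^d$.

**Definition 1. (Margin, Shading Constant, Covering Radius)** Set
$$\mu(\widehat A,\mathcal X)=\min\{\|Kw\|: w\text{ is a unit eigenvector of }\widehat A\},$$
$$s_\ell(\mathcal X)=\min\{\|Kw\|:\|w\|=1,\ w\text{ has at most }\ell\text{ nonzero entries}\}.$$
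Let $r_\ell(\mathcal X)$ be the least $r$ such that every center has at least $\ell$ sensors within distance $r$.

By the Hautus test, the system is observable exactly when $\mu>0$. Any $\ell$ columns of $K$ are independent exactly when $s_\ell>0$. Moreover, $s_\ell$ is the minimum of $\mu$ over diagonal matrices of cyclic index at most $\ell$.

**Remark 1.** Let $\mathcal O_\Upsilon$ stack the matrices $K\widehat A^\tau$, $\tau\in\Upsilon$. If $\widehat A$ has spectral radius at most $1$, testing on an eigenvector gives $\sigma_{\min}(\mathcal O_\Upsilon)\le\mu\sqrt{|\Upsilon|}$. Under noise of total norm one, every estimator of $w_0$ therefore has worst-case error at least $1/(\mu\sqrt{|\Upsilon|})$, whatever the schedule.

If $\widehat A$ is orthogonal, with spectral projections $P_\lambda$, and $\Upsilon=\{0,\dots,L-1\}$, then
$$L^{-1}\mathcal O_\Upsilon^T\mathcal O_\Upsilon\longrightarrow\sum_\lambda P_\lambda K^TKP_\lambda\qquad(L\to\infty).$$
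The limit has least eigenvalue $\mu^2$, so in this case $1/\mu$ is exactly the long-run noise amplification. Other dynamics may be additionally ill-conditioned in time.

**Definition 2. (Envelope)** For $w\neq0$ with $\|w\|_\infty\le1$, define
$$a_w(x)=\max_j|w_j|k(x,c_j)=e^{-D_w(x)^2/2\sigma^2},$$
where
$$D_w(x)=\min_{j:\,w_j\ne0}\Big(|x-c_j|^2+2\sigma^2\log\tfrac1{|w_j|}\Big)^{1/2}.$$

The function $D_w$ is $1$-Lipschitz, being a minimum of $1$-Lipschitz functions.

## 3 Discussion of Theoretical Results

Suppose that $\widehat A$ is diagonal and that two neighboring centers $c_1,c_2$ share an eigenvalue. A sensor $x_1$ between them sees both atoms clearly. Yet it misses the eigenvector $(k(x_1,c_2),-k(x_1,c_1),0,\dots,0)$ entirely, and the *second* nearest sensor has to detect this vector through a Gaussian tail. An eigenspace of dimension $\ell$ can cancel $\ell-1$ sensors in the same way.

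It is harder to show that nothing worse happens. A general eigenvector involves all $M$ atoms, and its field can vanish to high order. Indeed, for fixed $\mathcal X$ with $N<M$, some symmetric matrix with distinct eigenvalues has an eigenvector in $\ker K$. Randomization removes this difficulty, because at a random point a field is rarely much smaller than its envelope.

At positive sensor density a second constraint appears. To cancel the sensors in a region, a field needs about equally many atoms that are nearly dominant there. This limits how fast its envelope can fall. The worst envelope turns out to be a wider Gaussian, with squared width $\sigma^2/(1-\delta^{1/d})$.

## 4 Proofs of Main Theorems

### 4.1 An Obstruction for Every Placement

**Theorem 1.** *Suppose that every center has at least $2\ell$ centers, itself included, within distance $\rho$. There is a matrix $\widehat A$ of cyclic index $\ell$ such that, for every $N$ and every $\mathcal X$,*
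$$\mu(\widehat A,\mathcal X)\le\sqrt{N\ell}\,\exp\Big(-\frac{(r_\ell(\mathcal X)-3\rho)_+^2}{2\sigma^2}\Big).$$
*The matrix can be chosen diagonal with entries in $(0,1)$, or it can be chosen orthogonal. The same bound holds for $s_\ell(\mathcal X)$.*

*Proof.* Take a maximal set of centers with pairwise distances greater than $2\rho$. Around each, choose a cluster of $2\ell$ centers within distance $\rho$. The clusters are disjoint. By maximality, every center is within $3\rho$ of all points of some cluster.

In the diagonal case, give $\ell$ coordinates of each cluster a common eigenvalue, with no other repetitions. In the orthogonal case, let $\widehat A$ act on each cluster as $\ell$ copies of one planar rotation. Pair the remaining coordinates into further rotations, and fix a leftover coordinate if there is one. Use distinct angles in $(0,\pi)$ for the different clusters and remaining pairs. In both cases the cyclic index is $\ell$, and each cluster supports an eigenspace of dimension $\ell$.

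Let $c$ be a center whose $\ell$-th nearest sensor is at distance $r=r_\ell(\mathcal X)$. At most $\ell-1$ sensors are strictly closer. The cluster near $c$ thus supports a unit eigenvector $w$ whose field vanishes at all of them. Every other sensor is at least $(r-3\rho)_+$ from the cluster, so it reads at most $\sqrt\ell\,e^{-(r-3\rho)_+^2/2\sigma^2}$ in modulus. Summing squares gives the bound. In the diagonal case $w$ has at most $\ell$ nonzero entries. ∎

### 4.2 Attaining the Bound

We first compare a single field with its envelope. Let $Q=[-\frac12,\frac12]^d$.

**Proposition 1.** *There is $B_0=B_0(d,\sigma)$ with the following property. Let $r\ge1$, $0<\|w\|_\infty\le1$ and $D_w(x^0)\le r$. If $z$ is uniform on $Q$, then*
$$\mathbb P\big\{|f_w(x^0+z)|\le\varepsilon^{B_0r}a_w(x^0)\big\}\le\varepsilon\qquad(0<\varepsilon\le\tfrac12).$$

*Proof.* We use Cartan's minimum modulus theorem [10, Ch. I, Theorem 11]. Let $G$ be entire with $G(0)\ne0$, suppose $|G|\le e^H|G(0)|$ on $|\zeta|\le2eL$, and let $0<\theta<1$. Then
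$$|G(\zeta)|\ge|G(0)|\exp\big(-H(2+\log\tfrac{3e}{2\theta})\big)\tag{1}$$
on $|\zeta|\le L$, outside discs whose radii sum to at most $4\theta L$.

For real $z$ we have $f_w(x^0+z)=e^{-|z|^2/2\sigma^2}F(z)$, where
$$F(z)=\sum_ja_je^{\xi_j\cdot z},\qquad a_j=w_jk(x^0,c_j),\qquad\xi_j=(c_j-x^0)/\sigma^2 .$$
Put $a=a_w(x^0)=\max_j|a_j|$ and $d_j=|c_j-x^0|$. Since $a\ge e^{-r^2/2\sigma^2}$, we have $|a_j|\le a\,e^{-(d_j-r)_+^2/2\sigma^2}$. By separation, at most $(2s+1)^d$ centers have $d_j\le s$. Hence, for each fixed $T$,
$$\sup_{z\in\mathbb C^d,\,|z|\le T}|F(z)|\le a\sum_je^{d_jT/\sigma^2-(d_j-r)_+^2/2\sigma^2}\le a\,e^{B_Tr},\tag{2}$$
where $B_T$ depends only on $d,\sigma,T$.

In the first step, we find a complex point where $F$ is large. Choose $j_*$ with $|a_{j_*}|=a$. Fix a smooth probability density $\chi$ supported in the unit ball, and write $\widehat\chi(\xi)=\int\chi(y)e^{i\xi\cdot y}dy$. Then
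$$\int F(iTy)e^{-iT\xi_{j_*}\cdot y}\chi(y)\,dy=\sum_ja_j\widehat\chi\big(T(\xi_j-\xi_{j_*})\big).$$
The $\xi_j$ are $\sigma^{-2}$-separated and $|\widehat\chi(\xi)|\le B|\xi|^{-d-1}$. For a large enough $T=T(d,\sigma)$, the terms with $j\ne j_*$ therefore total at most $a/2$. Thus $|F(it\nu)|\ge a/2$ for some real unit vector $\nu$ and some $t\in[0,T]$.

In the second step, we find a real point. Apply (1) to $G(\zeta)=F((\zeta+it)\nu)$, with $L=T+1$ and $\theta=1/(16L)$. By (2) we can take $H=Br$. The exceptional discs cannot cover the segment $\{s-it:|s|\le\frac12\}$. Hence some $z_1\in Q$ has $|F(z_1)|\ge ae^{-Br}$.

Finally, for each real unit vector $\nu'$, apply (1) to $G(\zeta)=F(z_1+\zeta\nu')$ with $L=\sqrt d$. Again we can take $H=Br$. The exceptional part of $[0,\sqrt d]$ has length at most $8\theta\sqrt d$. In polar coordinates about $z_1$, this gives
$$|F|\ge a\exp\big(-Br(1+\log(1/\theta))\big)$$
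on $Q$, outside a set of volume at most $B\theta$. Take $\theta$ to be a small constant multiple of $\varepsilon$. ∎

The next proposition passes from one field to a whole subspace without multiplying the exponent by its dimension.

**Proposition 2.** *Let $x_1,\dots,x_m$ be independent random points. Let $\mathcal P\subset\mathbb C^M$ be a compact subset of a complex affine space of dimension at most $q<m$. Suppose that $t_1,\dots,t_m>0$ satisfy $\mathbb P\{|f_w(x_i)|\le(2q+1)t_i\}\le\varepsilon$ for all $w\in\mathcal P$ and all $i$. Then*
$$\mathbb P\{\exists w\in\mathcal P:\ |f_w(x_i)|\le t_i\text{ for all }i\}\le\binom mq\varepsilon^{m-q}.$$

*Proof.* Let $b_i(w)=f_w(x_i)/t_i$, and let $V$ be the direction space of the affine space. Among the restrictions $b_i|_V$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each $b_i|_V$ is a combination of this basis with coefficients of modulus at most $1$. Enlarge the index set of the basis to a set $I$ of size $q$, and put
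$$\mathcal P_I=\{w'\in\mathcal P:|b_i(w')|\le1\text{ for }i\in I\}.$$
If $w$ witnesses the event, then $w\in\mathcal P_I$. Moreover, every $w'\in\mathcal P_I$ satisfies
$$|b_i(w')|\le|b_i(w)|+|b_i(w'-w)|\le1+2q\quad\text{for all }i.\tag{3}$$

Now fix any $I$ of size $q$ and condition on $(x_i)_{i\in I}$. This determines $\mathcal P_I$. If it is nonempty, fix one element of it. That element satisfies (3) with conditional probability at most $\varepsilon^{m-q}$. Sum over $I$. ∎

**Theorem 2.** *Let $x_i=x_i^0+z_i$, where $\mathcal X^0=(x_i^0)$ is fixed and the $z_i$ are independent and uniform on $Q$. Let $r\ge1$.*

*(a) If $r_\ell(\mathcal X^0)\le r$, then for each fixed $\widehat A$ of cyclic index at most $\ell$, with probability at least $1-1/M$,*
$$\mu(\widehat A,\mathcal X)\ge\exp\big(-r^2/2\sigma^2-Br\log M\big).$$

*(b) If $b\in\{1,\dots,\ell\}$ and $r_{\ell+b-1}(\mathcal X^0)\le r$, then with probability at least $1-1/M$,*
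$$s_\ell(\mathcal X)\ge\exp\big(-r^2/2\sigma^2-B(\ell/b)\,r\log M\big).$$

*Proof.* In (a), put $b=1$. For a subspace $E$ of dimension at most $\ell$ and an index $j$, let
$$\mathcal P=\{w\in E:w_j=1,\ \|w\|_\infty\le1\}.$$
This set lies in an affine space of dimension at most $\ell-1$. Choose $m=\ell+b-1$ sensors with $|x_i^0-c_j|\le r$. At these sensors, every $w\in\mathcal P$ has $D_w(x_i^0)\le r$. Propositions 1 and 2 apply with all thresholds equal to
$$t=\varepsilon^{B_0r}e^{-r^2/2\sigma^2}/(2\ell).$$
So $\|Kw\|>t$ throughout $\mathcal P$, except with probability at most $\binom m{\ell-1}\varepsilon^b$.

For (a), let $E$ range over the eigenspaces. There are at most $M^2$ pairs $(E,j)$, and $\binom m{\ell-1}=\ell\le M$. Take $\varepsilon=M^{-4}$.

For (b), let $E$ range over the coordinate subspaces of dimension $\ell$, and $j$ over the coordinates of $E$. There are at most $M^\ell$ pairs, and $\binom m{\ell-1}\le M^{2\ell}$. Take $\varepsilon=M^{-4\ell/b}$.

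In both cases the total failure probability is at most $1/M$. Any relevant vector, divided by an entry of largest modulus, lies in one of the sets $\mathcal P$ and has norm at most $\sqrt M$. The quantity to be bounded is therefore at least $t/\sqrt M$. ∎

We now specialize to the grid $\mathcal C=\{1,\dots,n\}^d$, so $M=n^d$. All limits are taken as $n\to\infty$. Define
$$r_*=\inf_{\mathcal X}r_\ell(\mathcal X),\qquad r_0=\Big(\frac{\ell M}{\omega_dN}\Big)^{1/d},$$
where infima over $\mathcal X$ range over placements of $N$ sensors.

**Corollary 1.** *Let $\mathcal C$ be the grid and let $2\ell\le M$.*

*(a) There is $\widehat A$ of cyclic index $\ell$ such that, for every $\Gamma\ge M$, a margin of at least $1/\Gamma$ requires*
$$N\ge B^{-1}\min\{M,\ \ell M/(\log\Gamma)^{d/2}\}.$$

*(b) If $N/M\to0$ and $r_0/\log M\to\infty$, then $(1-o(1))r_0\le r_*\le Br_0$ and*
$$\sup_{\widehat A}\ \inf_{\mathcal X}\ \log\frac1{\mu(\widehat A,\mathcal X)}=(1+o(1))\frac{r_*^2}{2\sigma^2}.$$
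*The supremum is over matrices of cyclic index at most $\ell$. The same formula holds if they are also required to be orthogonal.*

*(c) If, in addition to the hypotheses of (b), $\ell\to\infty$ and $N/\ell\to\infty$, then $r_*\sim r_0$ and $\inf_{\mathcal X}\log(1/s_\ell(\mathcal X))\sim r_0^2/2\sigma^2$.*

*Proof.* A ball of radius $r$ contains at most $\omega_d(r+\sqrt d)^d$ grid points. Counting incidences between sensors and centers gives $r_*\ge r_0-\sqrt d$. In Theorem 1 we may take $\rho=\sqrt d\,(2\ell)^{1/d}$.

For (a), we may assume $N\le M$. Theorem 1 gives $r_0\le B(\ell^{1/d}+\sqrt{\log\Gamma})$, which rearranges to the claim.

For (b), split the grid's bounding cube into $\lfloor(N/\ell)^{1/d}\rfloor^d$ equal cubes and put $\ell$ sensors in each. This shows $r_*\le Br_0$. Since $\rho$ and $\log M$ are both $o(r_*)$, Theorem 1 and Theorem 2(a) give matching exponents.

For (c), fix $\theta\in(0,1)$ and set
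$$b=\lceil\theta\ell\rceil,\qquad h=(1+\theta)(M/N)^{1/d},\qquad r=(1+\theta)^3r_0.$$
The hypotheses give $h=o(r)$ and $r=o(n)$. Thus $\mathcal X^0=h\mathbb Z^d\cap[-r,n+r]^d$ eventually has at most $N$ points. Place any unused sensors arbitrarily. Every center has at least $(1-o(1))(1+\theta)^{2d}\ell\ge\ell+b-1$ points of $\mathcal X^0$ within distance $r$. So $r_*\le r$, and Theorem 2(b) gives a placement with $\log(1/s_\ell)\le(1+o(1))r^2/2\sigma^2$. Let $\theta\to0$, and use Theorem 1 for the reverse inequality. ∎

### 4.3 Random Sensors at Positive Density

When $N$ is proportional to $M$, the radius $\rho$ is comparable to $r_0$ and the preceding bounds no longer match. For random sensors we can still find the exponent.

Keep the grid, fix $\delta\in(0,1)$, and put
$$R=(\ell/\omega_d)^{1/d},\qquad\kappa=\delta^{-1/d},\qquad\gamma=\frac{\kappa(\kappa-1)R^2}{2\sigma^2}=\frac{1-\delta^{1/d}}{2\sigma^2}\Big(\frac\ell{\delta\,\omega_d}\Big)^{2/d}.$$
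Assume $R/\log M\to\infty$ and $R/n\to0$. To avoid boundary effects, choose integers $p$ with $p/R\to\infty$ and $p/n\to0$, and set $\Omega=[-p,n+p]^d$. Draw $N=\lfloor\delta|\Omega|\rfloor=(\delta+o(1))M$ sensors independently and uniformly from $\Omega$. For each $n$, let $\widehat A$ be a deterministic matrix of cyclic index at most $\ell$. Finally, put
$$\eta=(R^{-1}\log M)^{1/3}\to0.$$

**Proposition 3.** *Fix $\Lambda\ge1$. Call a sensor $x_i$ dark for $w$ if*
$$D_w(x_i)\le\Lambda R\quad\text{and}\quad|f_w(x_i)|\le e^{-\eta R^2}a_w(x_i).$$
*With probability tending to one, the following holds for every eigenspace $E$ of $\widehat A$ and every coordinate subspace $E$ of dimension at most $\Lambda\ell$: each $w\in E$ with $0<\|w\|_\infty\le1$ has at most $\dim E+\eta\ell$ dark sensors.*

*Proof.* Partition $\Omega$ into unit cubes, and condition on the cube containing each sensor. Then $x_i=x_i^0+z_i$, with the $z_i$ independent and uniform on $Q$. Implicit constants below may depend on $\Lambda$.

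Put $q=\dim E$. Suppose that $w\in E$ has a set $Y$ of $m=q+\lceil\eta\ell\rceil$ dark sensors. For $i\in Y$ let $\alpha_i=\lceil D_w(x_i^0)\rceil$. By the Lipschitz property, $|\alpha_i-D_w(x_i)|\le\sqrt d+1$. Since $\eta R\to\infty$, for large $n$ we get $0\le\alpha_i\le2\Lambda R$ and
$$|f_w(x_i)|\le t_i:=\exp(-\alpha_i^2/2\sigma^2-\eta R^2/2).$$

Fix $E$, $Y$ and $(\alpha_i)$. The vector $w$ belongs to the compact set
$$\mathcal P=\{w'\in E:\ \|w'\|_\infty\le1,\ a_{w'}(x_i^0)\ge e^{-\alpha_i^2/2\sigma^2}\text{ for }i\in Y\},$$
which does not depend on the $z_i$. Use Proposition 1 with $r=2\Lambda R$ and $\varepsilon=\exp(-\eta R/(8B_0\Lambda))$. For large $n$,
$$\varepsilon^{B_0r}=e^{-\eta R^2/4}\ge(2q+1)e^{-\eta R^2/2}.$$
Proposition 2 therefore bounds the probability that such a $w$ exists by $2^m\varepsilon^{\eta\ell}$.

There are $\exp(O(\ell\log M))$ choices of $E$, $Y$ and $(\alpha_i)$. The total probability is at most
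$$\exp\big(O(\ell\log M)-\eta^2R\ell/(8B_0\Lambda)\big).$$
This tends to zero because $\eta^2R=\eta^{-1}\log M$. ∎

By diagonalization, Proposition 3 also holds for some sequence $\Lambda=\Lambda_n\to\infty$.

Next, tile space by cubes of side $\sqrt{R\log M}$. This side is $o(R)$ and much larger than $\log M$. By Chernoff's inequality and a union bound, with probability tending to one all tiles inside $\Omega$ have sensor density $\delta+o(1)$, with a deterministic error bound.

Call a placement *good* if both events hold. For good placements, and any fixed ball or finite union of cubes $Z$,
$$\#\{i:x_i\in c+RZ\}=(\delta|Z|+o(1))R^d\quad\text{uniformly in }c\in\mathcal C.\tag{4}$$

The rest of the argument is deterministic. Consider good placements along a subsequence of $n$, vectors $w=w^{(n)}$ with $\|w\|_\infty=1$, and centers $c=c^{(n)}$ with $D_w(c)=O(R)$. The functions $g_n(u)=D_w(c+Ru)/R$ are $1$-Lipschitz. Along a further subsequence they converge locally uniformly to a function $g$. With $v_j=(c_j-c)/R$, we have
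$$\Phi_n(u):=\frac{|u|^2-g_n(u)^2}2=\max_{j:\,w_j\ne0}\Big(u\cdot v_j-\frac{|v_j|^2}2+\frac{\sigma^2}{R^2}\log|w_j|\Big).\tag{5}$$
Hence $\Phi=(|u|^2-g^2)/2$ is convex.

**Proposition 4.** *In this setting, let $U\subset\mathbb R^d$ be open. Suppose that for each compact $Z\subset U$ and all large $n$, every sensor in $c+RZ$ satisfies $|f_w(x_i)|\le e^{-2\eta R^2}a_w(x_i)$. Then:*

*(a) $\Delta\Phi\ge d/\kappa$ in $U$, in the sense of distributions.*

*(b) If each $w$ is an eigenvector of $\widehat A$ or has at most $\ell$ nonzero entries, then $|U|\le\omega_d\kappa^d$.*

*Proof.* For (b), let $Z\subset U$ be a finite union of closed cubes. All sensors in $c+RZ$ are eventually dark. By Proposition 3 and (4),
$$(\delta|Z|+o(1))R^d\le(1+\eta)\ell,$$
so $|Z|\le\omega_d/\delta$. Exhaust $U$ by such sets.

For (a), let $Z\subset U$ be a closed ball. Let $J$ consist of the indices $j$ such that
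$$|w_j|k(x,c_j)\ge e^{-2\eta R^2}a_w(x)\quad\text{for some }x\in c+RZ.$$
By (5), for each $j\in J$ there is $u\in Z$ with
$$\Phi_n(u')\ge\Phi_n(u)+v_j\cdot(u'-u)-2\sigma^2\eta\quad\text{for all }u'.$$
Taking $|u'-u|=1$ shows that these $v_j$ are uniformly bounded. Passing to the limit shows that all their limit points lie in the compact subgradient image $\partial\Phi(Z)$. They are distinct points of $R^{-1}\mathbb Z^d$, so
$$\limsup\ (\#J)/R^d\le|\partial\Phi(Z)|.$$
In particular, $\#J\le\Lambda_n\ell$ eventually.

Let $w_J$ be $w$ with its entries outside $J$ set to zero. On $c+RZ$ it has the same envelope as $w$. At the sensors in this set,
$$|f_{w_J}(x_i)|\le(M+1)e^{-2\eta R^2}a_w(x_i)\le e^{-\eta R^2}a_{w_J}(x_i).$$
These sensors are thus dark for $w_J$. Proposition 3 and (4) give
$$|\partial\Phi(Z)|\ge\delta|Z|.\tag{6}$$

Alexandrov's theorem [11, Theorem 14.25] states that, at almost every $u$,
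$$\partial\Phi(u+y)=\nabla\Phi(u)+H(u)y+o(|y|),$$
where $H\succeq0$ is the absolutely continuous part of the distributional Hessian. Shrinking $Z$ to such a point in (6) gives $\det H\ge\delta$ almost everywhere in $U$. By the arithmetic–geometric mean inequality, $\operatorname{tr}H\ge d\delta^{1/d}$. The singular part of $\Delta\Phi$ is nonnegative by convexity, which proves (a). ∎

**Theorem 3.** *Under the assumptions of this subsection, fix $\theta>0$. The following hold with probability tending to one.*

*(a) Both $\mu(\widehat A,\mathcal X)$ and $s_\ell(\mathcal X)$ are at least $e^{-(1+\theta)\gamma}$.*

*(b) Let $S$ consist of the $\ell$ centers nearest to a middle point $c$ of the grid. Some unit vector $w$ supported on $S$ has $\|Kw\|\le e^{-(1-\theta)\gamma}$.*

*Consequently $\gamma^{-1}\log(1/s_\ell)\to1$ in probability. The same limit holds for $\mu$ when $\widehat A$ is diagonal, has cyclic index $\ell$, and is constant on the coordinates of $S$.*

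*Proof.* It suffices to show that neither assertion can fail along a subsequence of good placements.

Suppose that (a) fails. Normalize an offending vector so that $\|w\|_\infty=1$. Since $\log M=o(R^2)$, there is a fixed $T>0$ with $T^2>\kappa(\kappa-1)$ such that eventually
$$|f_w(x_i)|\le e^{-T^2R^2/2\sigma^2}\quad\text{for all }i.$$
Rescale about a center whose weight has modulus one, and pass to the limits $g$ and $\Phi$. Then $g(0)=0$. The set $U=\{g<T\}$ satisfies the hypothesis of Proposition 4, because $\eta\to0$. Hence $|U|\le\omega_d\kappa^d$, and $\Delta\Phi\ge d/\kappa$ on $U$.

Fix $T'\in(0,T)$ and put $U'=\{g<T'\}$. The open ball of radius $T-T'$ about any point of $U'$ lies in $U$. Since $U$ has finite volume, $U'$ is bounded. The function
$$h=\frac{T'^2-g^2}2=\Phi-\frac{|u|^2}2+\frac{T'^2}2$$
is Lipschitz on $\overline{U'}$, vanishes on its boundary, and satisfies $-\Delta h\le\beta:=d(1-1/\kappa)$ in $U'$.

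Talenti's comparison theorem [12] implies that the solution $v\in H_0^1(U')$ of $-\Delta v=\beta$ is bounded by the maximum of the corresponding solution on a ball of equal volume. That is,
$$v\le\frac\beta{2d}\Big(\frac{|U'|}{\omega_d}\Big)^{2/d}.$$
For $d=1$ this follows by direct integration. By the weak maximum principle, $h\le v$. Therefore
$$T'^2=2h(0)\le(1-1/\kappa)\kappa^2=\kappa(\kappa-1).$$
Letting $T'\uparrow T$ gives a contradiction.

For (b), choose $w$ supported on $S$, with $\|w\|_\infty=1$, whose field vanishes at the $\ell-1$ sensors nearest to $c$. The set $S$ lies within $(1+o(1))R$ of $c$. By (4), the $\ell$-th nearest sensor is at distance $(\kappa+o(1))R$. Rescale about $c$ and pass to the limits $g$ and $\Phi$. By (5), $\Phi_n$ is $(1+o(1))$-Lipschitz, so $\Phi$ is $1$-Lipschitz.

Proposition 4 applies on $U=\{|u|<\kappa\}$. It shows that
$$h(u)=\Phi(u)-|u|^2/2\kappa$$
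is subharmonic there. We claim that $h$ is constant. Its maximum over $\overline U$ is attained at some $u_0$ with $|u_0|=\kappa$. For $0<s<\kappa$, the Lipschitz bound gives
$$h(u_0)-h\big((1-s/\kappa)u_0\big)\le s-\frac{\kappa^2-(\kappa-s)^2}{2\kappa}=\frac{s^2}{2\kappa}.\tag{7}$$
If $h$ were not constant, the strong maximum principle would make its maximum on $|u|=\kappa/2$ strictly smaller than $h(u_0)$. Comparison with a radial harmonic function on $\kappa/2<|u|<\kappa$, as in Hopf's lemma, would then bound the left side of (7) below by a positive multiple of $s$ for small $s$. This contradicts (7), so $h$ is constant.

It follows that $g^2=(1-1/\kappa)|u|^2-2h$ on $\overline U$. Evaluating at the origin gives $h\le0$. Since some weight has modulus one, $g$ vanishes somewhere in the closed unit ball, which gives $h\ge0$. Thus $h=0$, and $\Phi=\kappa/2$ on $|u|=\kappa$.

Every sensor at which the field does not vanish has rescaled position $|u|\ge\kappa-o(1)$. Uniformly over such $u$, the Lipschitz bound on $\Phi_n$ and the inequality $\kappa>1$ give
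$$g_n(u)^2\ge|u|^2-\kappa-(2+o(1))\big||u|-\kappa\big|-o(1)\ge\kappa(\kappa-1)-o(1).$$
Hence $\|Kw\|\le\sqrt N\,\ell\,e^{-(1-o(1))\gamma}=e^{-(1-o(1))\gamma}$, while $\|w\|\ge1$. So (b) cannot fail along a subsequence. ∎

**Remark 2.** At this density, a designed placement can reduce the exponent of $s_\ell$ by at most the factor $1-\delta^{1/d}$. Indeed, $(1-o(1))M$ centers are at least $2R$ from the boundary of the grid. For any placement of $(\delta+o(1))M$ sensors, the incidence count in Corollary 1 shows that one of these centers has its $\ell$-th nearest sensor at distance at least $(\kappa-o(1))R$. Cancel the closer sensors using its $\ell$ nearest centers. This gives
$$\log(1/s_\ell)\ge(\kappa-1-o(1))^2R^2/2\sigma^2=(1-\delta^{1/d}-o(1))\gamma.$$

## 5 Conclusion

For Gaussian kernel observers, the cyclic index fixes how many sensors must be near each center, and their distance fixes the worst-case margin. On a grid at fixed kernel width, a sensor count independent of $M$ therefore cannot guarantee even an inverse polynomial margin. The exponent is sharp over all placements in the regime of Corollary 1(b), and for random placements in the regime of Theorem 3. We do not know whether a designed placement can exploit the gap left in Remark 2.
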